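# PRIORS FOR APPROXIMATION AND OPTIMIZATION WITH NO EXCEPTIONAL FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Let $T$ be a compact metric space and let $m$ be a probability on $C(T)$ with finite first moment. Rich [12] showed that the conditional expectation of $x$, given its values at the first $n$ points of a dense sequence, converges to $x$ in the mean. He also showed that the policy which maximizes this prediction has a payoff converging in the mean to the maximum of $x$. Such statements disregard null sets of functions. We ask whether $m$ can be chosen so that nothing need be disregarded. Convergence is to hold for every continuous $x$ and every dense sequence, even one selected with knowledge of $x$. To make the question independent of versions, we require the conditional laws to depend continuously on the observed values.

Such priors exist on every $T$, and they lie arbitrarily close to the usual ones. If $m_0$ is a Gaussian probability on $C(T)$ with nonsingular covariance matrices and $\varepsilon>0$, there is such a prior $m\ge(1-\varepsilon)m_0$. If $m_0$ is a Matérn prior, $m$ can also be taken equivalent to $m_0$, although the predictions of $m_0$ itself may diverge for a residual set of functions. A corresponding statement, for almost all observed values, holds for every $m_0$ with finite first moment.

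We also obtain a rate. Let $T$ have diameter at most 1, and let $\lambda(h)\ge3$ increase to infinity, however slowly, as $h\downarrow0$. There is a single prior whose prediction error is at most
$$\bar\omega(x,2h)+(\lambda(h)+|x|)\,h$$
for every $x$ and every finite set of observation points of mesh $h$. Here $\bar\omega$ is the least concave majorant of the modulus of continuity. For suitable $\lambda$, this is within a factor $2^\alpha+o(1)$ of the best possible worst-case error on every Hölder ball of exponent $\alpha<1$. The loss of the optimal policy is at most twice the bound.

**2. Conditional laws at every function.** Throughout, $T$ is an infinite compact metric space, with its metric $d$ scaled so that the diameter is at most 1. We write $X=C(T)$ and use $|\cdot|$ for the supremum norm on $X$ and on $R^F$. A *design* is a nonempty finite set $F\subset T$. Its *mesh* is $h(F)=\max_t d(t,F)$, and $x_F$ is the restriction of $x$ to $F$. We put
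$$\omega(x,r)=\sup\{|x(s)-x(t)|:d(s,t)\le r\},\qquad \omega(K,r)=\sup_{x\in K}\omega(x,r).$$
A *prior* is a Borel probability $m$ on $X$ with $\int|g|\,dm(g)<\infty$.

Definition. A prior $m$ is *smooth* if, for each design $F$,

(i) $g_F$ has a positive continuous density $p_F$ on $R^F$; and

(ii) there is a regular conditional distribution $m_{F,z}$ of $g$ given $g_F=z$ such that $\int\varphi\,dm_{F,z}$ is finite and continuous in $z$ for every continuous $\varphi$ with $|\varphi(g)|\le C(1+|g|)$.

Continuous functions that agree almost everywhere on $R^F$ are equal, so the family $m_{F,z}$ is unique. We may therefore define, for *every* $x\in X$,
$$P_Fx=\int g\,dm_{F,x_F}(g),\qquad e_F(x)=\int|g-x|\,dm_{F,x_F}(g).$$
The first quantity is the prediction of [12], and $|P_Fx-x|\le e_F(x)$. A Gaussian prior is called *nondegenerate* if its covariance matrix on each design is nonsingular. Such a prior is smooth, and $P_F$ is then the kriging predictor.

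Definition. A smooth prior is *everywhere consistent* if, for each compact $K\subset X$,
$$\sup\{e_F(x):x\in K,\ h(F)\le h\}\to0\quad\text{as }h\to0.$$

Since the supremum runs over all designs of small mesh, it does not matter how the observation points were chosen.

Consistency outside a null set goes back to Doob [5]. For independent observations in a countable set, Freedman [6] constructed priors that are consistent at every parameter. In the present setting the classical example is Brownian motion on an interval, whose predictions are broken lines; see [4]. Yakowitz and Szidarovszky [14] asserted convergence of kriging at all continuous functions for a class of covariances which includes the Matérn family. Vazquez and Bect [13] found the gap in the proof and showed that the assertion amounts to boundedness of the Lebesgue constants. In several variables, the bounds known to us for these constants, and for the error at rough functions, require well separated points or involve the ratio of mesh to separation [7], [8], [10]. We know of no earlier example of an everywhere consistent prior on a square.

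We remark that common priors are not everywhere consistent. Take a centered Matérn prior of smoothness greater than 1 on a cube, and let $k_F$ be its conditional covariance given the values on $F$. The operator $P_{F\cup\{s\}}$ sends the data 1 at $s$ and 0 on $F$ to $k_F(\cdot,s)/k_F(s,s)$. Let $s$ approach $s_0\in F$ along a segment. The denominator is $O(d(s,s_0)^2)$. On the other hand, $k_F(\cdot,s)/d(s,s_0)$ tends to the conditional covariance of the field with its directional derivative at $s_0$. This is not identically zero, because the derivative is not a linear combination of the values on $F$. Hence $\|P_{F\cup\{s\}}\|\to\infty$. Inserting such points into a dense sequence and applying the Banach–Steinhaus theorem, we get unbounded predictions for a residual set of $x$.

It is convenient to work first with a property that needs no densities.

Definition. For compact $K\subset X$ and a design $F$, let
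$$D_{K,F}(y)=\sup\{|y-x|:x\in K,\ x_F=y_F\},$$
the supremum of the empty set being 0. This function is upper semicontinuous, hence Borel. For a finite measure $\mu$ on $X$ with finite first moment, let $r(\mu;K,F)$ be the least $r\in[0,\infty]$ such that
$$\int\rho(y_F)D_{K,F}(y)\,d\mu(y)\le r\int\rho(y_F)\,d\mu(y)$$
for all bounded Borel $\rho\ge0$ on $R^F$. A prior $m$ is *stable* if, for every compact $K$, $r(m;K,F)\to0$ as $h(F)\to0$, uniformly in $F$.

For a prior, $r$ is the essential supremum of the conditional expectation of $D_{K,F}$ given $y_F$. Clearly $r$ increases with $K$. For positive constants $c_N$ we have
$$r\Big(\sum_Nc_N\mu_N;K,F\Big)\le\sup_Nr(\mu_N;K,F).\tag{2.1}$$
If $\mu$ is carried by $K'$, comparison with the nearest point of $F$ gives
$$r(\mu;K,F)\le\omega(K,h(F))+\omega(K',h(F)).\tag{2.2}$$

Definition. Let $\varphi_k\in X$ satisfy $\sum|\varphi_k|<\infty$, and suppose that their restrictions to each design $F$ span $R^F$. Let $U_k$ be independent with density $1-|u|$ on $[-1,1]$. The law $\nu$ of $\xi=\sum U_k\varphi_k$ is called a *noise*. It is symmetric and is carried by the compact set $\Xi=\{\sum u_k\varphi_k:|u_k|\le1\}$.

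Theorem 2.1. *Let $m'$ be a prior under which $y_F$ has support $R^F$ for every $F$, and let $\nu$ be a noise. Then $m=m'*\nu$ is smooth, and*
$$e_F(x)\le r(m';x-\Xi,F)\qquad\text{for all }x\text{ and }F.$$
*In particular, if $m'$ is stable then $m$ is everywhere consistent.*

Proof. Fix $F$, and choose a set $I$ of indices such that the $(\varphi_k)_F$, $k\in I$, form a basis of $R^F$. Write $\xi=\xi'+\xi''$, where $\xi''=\sum_{k\in I}U_k\varphi_k$. The vector $\xi''_F$ has a continuous density $q$ of compact support. Also $\xi''=J\xi''_F$, where $J$ is interpolation from the span of the $\varphi_k$, $k\in I$.

Let $y$ have law $m'$ and be independent of $\xi$. For $z\in R^F$ put
$$q_z=q(z-y_F-\xi'_F),\qquad \zeta_z=\xi'+J(z-y_F-\xi'_F).$$
When $q_z>0$ we have $\zeta_z\in\Xi$ and $(y+\zeta_z)_F=z$. Integrating first with respect to $\xi''_F$ shows that we may take
$$p_F(z)=Eq_z,\qquad \int\varphi\,dm_{F,z}=E[\varphi(y+\zeta_z)q_z]\big/Eq_z .$$
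The density is positive because $y_F+\xi'_F$ has support $R^F$. The required continuity follows by dominated convergence, since $q$ and $\Xi$ are bounded and $E|y|<\infty$.

Now take $z=x_F$. When $q_z>0$, the function $x-\zeta_z$ belongs to $x-\Xi$ and agrees with $y$ on $F$. Thus $|y+\zeta_z-x|\le D_{x-\Xi,F}(y)$. With $\rho(v)=Eq(z-v-\xi'_F)$, independence gives
$$e_F(x)\le E[\rho(y_F)D_{x-\Xi,F}(y)]\big/E\rho(y_F)\le r(m';x-\Xi,F).$$
The last assertion follows because $K-\Xi$ is compact whenever $K$ is.

**3. Correction of measures.** Our plan is to give each function that overshoots between the observation points a tamer companion, with the same observed values and a much larger weight. Comparison by an injective, weight-increasing modification is the device of Peierls [11]. The difficulty here is that the measure may not depend on the design, and a companion made for one design may overshoot for another. We shall order the corrections so that the process ends after a bounded number of steps.

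We measure overshoot by Lipschitz envelopes of the kind used by McShane [9].

Definition. Let $F$ have mesh $h$, and let $\ell\ge0$ and $z\in R^F$. Put
$$z^+(t)=\max_{s\in F}\,[z(s)-\ell d(s,t)]+2\ell h,\qquad z^-(t)=\min_{s\in F}\,[z(s)+\ell d(s,t)]-2\ell h.$$
For $y\in X$ and $z=y_F$, let $\Delta_{F,\ell}(y)$ be the least $\Delta\ge0$ such that $z^--\Delta\le y\le z^++\Delta$ on $T$.

The functions $z^\pm$ are $\ell$-Lipschitz. Taking $s$ nearest to $t$ shows that $z^-\le z^+$. Moreover,
$$z^-+2\ell h\le z\le z^+-2\ell h\quad\text{on }F.\tag{3.1}$$
If $|z|\le L$ and $\ell\le L$, then
$$-L\le z^+\le3L,\qquad -3L\le z^-\le L.\tag{3.2}$$

Lemma 3.1. *If $\omega(K,r)\le\beta+\ell r$ for all $r\ge0$, then*
$$D_{K,F}(y)\le\beta+2\ell h(F)+\Delta_{F,\ell}(y).$$

Proof. Let $x\in K$ and $x_F=y_F=z$. For $s\in F$ and $t\in T$ we have $z(s)-\ell d(s,t)\le x(t)+\beta$. Hence $z^+\le x+\beta+2\ell h$. In the same way $z^-\ge x-\beta-2\ell h$, and the lemma follows.

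Definition. Let $u\le v$ belong to $X$, and let $\kappa>0$. A *cut* for $(u,v,\kappa)$ is a Borel map $R:X\to X$ such that

(i) $R$ takes compact sets into relatively compact sets;

(ii) $u-\kappa\le Rg\le v+\kappa$; and

(iii) $Rg(t)$ lies in the closed interval with endpoints $g(t)$ and $\operatorname{med}(u(t),g(t),v(t))$, where med denotes the median.

The median itself is a cut. To preserve null sets we need a second kind. Call a linear subspace $\mathcal A\subset X$ *flexible* if it is dense in $X$ and $\psi\circ a\in\mathcal A$ whenever $a\in\mathcal A$ and $\psi$ is a $C^\infty$ function on the line.

Lemma 3.2. *If $\mathcal A$ is flexible, there is a cut for $(u,v,\kappa)$ such that $Rg-g$ takes only countably many values, all in $\mathcal A$.*

Proof. Choose a $C^\infty$ function $\psi$ with
$$\max(r-2\kappa/3,0)\le\psi(r)\le\max(r-\kappa/3,0),$$
and fix a sequence in $\mathcal A$ which is dense in $X$. Let $a$ and $a'$ be its first terms at distance less than $\kappa/3$ from $g-v$ and from $u-g$, respectively. Put $Rg=g-\psi\circ a+\psi\circ a'$. Then
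$$\max(g-v-\kappa,0)\le\psi\circ a\le\max(g-v,0),$$
and the same holds for $a'$ with $u-g$ in place of $g-v$. This gives (ii) and (iii). As $g$ ranges over a compact set, only finitely many $a$ and $a'$ occur, which gives (i).

Theorem 3.1. *Let $L\ge1$ and $0<\delta\le1$. There is a constant $\Gamma(L,\delta)$ with the following property. For every finite measure $\mu$ carried by a compact subset of $X$ there is a finite measure $\mu^*\ge\mu$, also carried by a compact set, such that*

(1) *$\mu^*-\mu$ is carried by $\{|y|\le5L\}$ and has mass at most $\Gamma(L,\delta)\int(1+|g|)\,d\mu$; and*

(2) *for every design $F$, every $\ell\in[0,L]$, and every bounded Borel $\rho\ge0$ vanishing for $|z|>L$,*
$$\int\rho(y_F)\Delta_{F,\ell}(y)\,d\mu^*(y)\le\delta\int\rho(y_F)\,d\mu^*(y).$$

*Either one of the following can be arranged in addition.*

(3) *If $\mu$ is carried by the $L$-Lipschitz functions, so is $\mu^*$.*

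(4) *For a given flexible $\mathcal A$, $\mu^*(A)=0$ whenever $\mu(A-a)=0$ for all $a\in\mathcal A$.*

Proof. Put $\kappa=\delta/6$ and $Q=6L^2/\kappa$. Consider the triples $(\ell,u,v)$ in which $0\le\ell\le L$, the functions $u,v$ are $\ell$-Lipschitz, and $-4L\le u\le v\le4L$. By the Arzelà–Ascoli theorem they form a compact set for the maximum distance. Choose a finite $\kappa$-net $(\ell_i,u_i,v_i)$, $i=1,\dots,n$, in this set, numbered so that
$$\ell_1\le\ell_2\le\cdots\le\ell_n.$$
Let $R_i$ be a cut for $(u_i,v_i,\kappa)$, and put
$$B_i=\{y:u_i-\kappa\le y\le v_i+\kappa\},\qquad \Phi(y)=\sum_{i=1}^n2^{n-i}\chi_{B_i}(y).$$

For a word $w=(i_1,\dots,i_j)$ in the letters $1,\dots,n$, write $g^w=R_{i_j}\cdots R_{i_1}g$. Call $w$ *ascending* for $g$ if each of these $j$ steps strictly increases $\Phi$. The empty word is ascending. Since $\Phi$ takes integer values in $[0,2^n)$, an ascending word has length less than $2^n$. Define
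$$c(g,w)=\begin{cases}1&\text{if $w$ is empty},\\ Q^j(1+|g|)&\text{if $w$ is ascending for $g$ and has length }j\ge1,\\0&\text{otherwise},\end{cases}$$
and set
$$\mu^*(A)=\int\sum_wc(g,w)\,\chi_A(g^w)\,d\mu(g).$$

The empty word contributes $\mu$. Any other word has $g^w$ in some $B_i$, so that $|g^w|\le5L$. Thus (1) holds with $\Gamma=\sum_{1\le j<2^n}(nQ)^j$. Only finitely many words occur, so $\mu^*$ is carried by a compact set. We obtain (3) by using medians as cuts, and (4) by using Lemma 3.2.

It remains to prove (2). Fix $F$ and $\ell$, and let $h=h(F)$. If $|z|\le L$, then by (3.2) the triple $(\ell,z^--3\kappa,z^++3\kappa)$ belongs to our compact set. Let $i=i(z)$ be the first index whose triple is within $\kappa$ of it. This is a Borel function of $z$, and
$$\ell_i\le\ell+\kappa,\qquad z^--4\kappa\le u_i\le z^--2\kappa,\qquad z^++2\kappa\le v_i\le z^++4\kappa.$$
From (3.1) and $h\le1$ we get
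$$u_i+2\ell_ih\le z\le v_i-2\ell_ih\quad\text{on }F.\tag{3.3}$$
Let $y_F=z$. If $y\in B_i$, then $\Delta_{F,\ell}(y)\le5\kappa$. We claim that if $y\notin B_i$, then
$$(R_iy)_F=z\quad\text{and}\quad\Phi(R_iy)>\Phi(y).\tag{3.4}$$

The first assertion follows from (3.3) and property (iii) of a cut. For the second, suppose that $k<i$ and $y\in B_k$. Given $t\in T$, choose $s\in F$ with $d(s,t)\le h$. Since $\ell_k\le\ell_i$,
$$u_k(t)-\kappa\le u_k(s)-\kappa+\ell_ih\le z(s)+\ell_ih\le v_i(s)-\ell_ih\le v_i(t).$$
Similarly $u_i(t)\le v_k(t)+\kappa$. If $R_i$ lowers $y(t)$, the new value lies between $v_i(t)$ and $y(t)$. If it raises $y(t)$, the new value lies between $y(t)$ and $u_i(t)$. In either case the value remains in $[u_k(t)-\kappa,v_k(t)+\kappa]$, and so $R_iy\in B_k$. Thus $R_i$ keeps every term of $\Phi(y)$ with $k<i$. It gains the term $2^{n-i}$, which exceeds the sum of all later terms. This proves (3.4).

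Now fix $g$. Call an ascending word $w$ *bad* if, with $y=g^w$ and $z=y_F$, we have $|z|\le L$ and $y\notin B_{i(z)}$. For a bad word, let $w'$ be $w$ followed by the letter $i(z)$. By (3.4), $w'$ is ascending and $(g^{w'})_F=z$. The map $w\mapsto w'$ is injective, since $w$ is recovered by deleting the last letter. Furthermore,
$$c(g,w)(1+|y|)\le(6L/Q)\,c(g,w').$$
Indeed, if $w$ is empty the left side equals $c(g,w')/Q$. Otherwise $1+|y|\le6L$ and $c(g,w')=Qc(g,w)$.

By (3.2), $\Delta_{F,\ell}(y)\le L(1+|y|)$. Since $6L^2/Q=\kappa$, it follows that
$$\sum_{w\text{ bad}}c(g,w)\,\rho((g^w)_F)\,\Delta_{F,\ell}(g^w)\le\kappa\sum_wc(g,w)\,\rho((g^w)_F).$$
The words that are not bad contribute at most $5\kappa$ times the sum on the right. Adding the two estimates and integrating with respect to $\mu$ gives (2).

The constant $\Gamma$ is very large, but it does not depend on the compact set which carries $\mu$. We can therefore afford the correction by applying it only far out in the tails of a prior.

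Theorem 3.2. *For every prior $m_0$ and every $\varepsilon\in(0,1)$ there is a stable prior $m'\ge(1-\varepsilon)m_0$. It has a finite moment of order $p$ whenever $m_0$ does. If translations by the elements of some flexible subspace preserve the null sets of $m_0$, then $m'$ can be taken equivalent to $m_0$.*

Proof. The finite measure $(1+|g|)\,dm_0$ is tight. Choose compact sets $K_0\subset K_1\subset\cdots$ such that
$$\int_{X\setminus K_{N-1}}(1+|g|)\,dm_0\le\frac{\varepsilon\,2^{-N}e^{-5N}}{\Gamma(N,1/N)}\qquad(N\ge1).$$
Let $\mu_0$ be the restriction of $m_0$ to $K_0$, and $\mu_N$ its restriction to $K_N\setminus K_{N-1}$. Put $\mu_0^*=\mu_0$. For $N\ge1$, obtain $\mu_N^*$ from Theorem 3.1 with $L=N$ and $\delta=1/N$.

The measure $M=\sum_{N\ge0}\mu_N^*$ satisfies
$$M\ge m_0,\qquad\int e^{|y|}\,d(M-m_0)\le\varepsilon.$$
Hence $m'=M/M(X)$ is at least $(1-\varepsilon)m_0$ and has the stated moments. Under the last hypothesis of the theorem we use option (4), which gives $m'\ll m_0$.

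To prove stability, fix a compact set $K$ and $\eta>0$. By equicontinuity and boundedness there is $\ell$ such that $\omega(K,r)\le\eta+\ell r$ for all $r$. Choose an integer $N_0$ exceeding $\ell$, $1/\eta$ and $\sup_K|x|$.

For $N\ge N_0$, the function $D_{K,F}(y)$ vanishes when $|y_F|>N$. Lemma 3.1 and Theorem 3.1 (2) therefore give
$$r(\mu_N^*;K,F)\le2\eta+2\ell h(F).$$
The finitely many measures $\mu_N^*$ with $N<N_0$ are carried by one compact set $K'$, so (2.2) applies to them. By (2.1), $r(m';K,F)\le3\eta$ for all designs of sufficiently small mesh.

**4. Applications to approximation and optimization.** We begin with Gaussian priors. Let $H\subset X$ be the Cameron–Martin space of such a prior $m_0$. We use the Cameron–Martin formula ([2], Section 2.4): for $b\in H$ there is a measurable function $\hat b$ such that
$$m_0(A\mp b)=\int_A\exp\big(\pm\hat b-\tfrac12\|b\|_H^2\big)\,dm_0$$
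for all Borel sets $A$.

Theorem 4.1. *Let $m_0$ be a nondegenerate Gaussian prior on $C(T)$, and let $\varepsilon\in(0,1)$. There is a smooth, everywhere consistent prior $m\ge(1-\varepsilon)m_0$ with finite moments of all orders. If $H$ contains a flexible subspace, then $m$ can be taken equivalent to $m_0$.*

Proof. Take $m'$ from Theorem 3.2 with $\varepsilon/2$ in place of $\varepsilon$. By nondegeneracy, $y_F$ has support $R^F$ under $m'$, and restriction maps $H$ onto $R^F$.

Let $b_k$ be an orthonormal basis of $H$. Choose $a_k>0$ with $\sum a_k|b_k|<\infty$ and $\sum a_k^2\le\varepsilon$. The functions $\varphi_k=a_kb_k$ define a noise $\nu$, every realization $\xi$ of which satisfies $\|\xi\|_H^2\le\varepsilon$. By Theorem 2.1, $m=m'*\nu$ is smooth and everywhere consistent. All its moments are finite, since those of $m_0$ are finite and $\Xi$ is bounded.

Since $\cosh\ge1$, the Cameron–Martin formula gives
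$$\tfrac12[m_0(A-\xi)+m_0(A+\xi)]\ge e^{-\varepsilon/2}m_0(A).$$
The symmetry of $\nu$ now yields
$$m\ge(1-\varepsilon/2)\,m_0*\nu\ge(1-\varepsilon/2)e^{-\varepsilon/2}m_0\ge(1-\varepsilon)m_0.$$
Finally, translations by elements of $H$ preserve the null sets of $m_0$. If $H$ contains a flexible subspace, we may thus take $m'\ll m_0$, and then $m\ll m_0$ as well.

The last hypothesis holds when $T$ is a compact subset of a Euclidean space and $m_0$ is the law on $T$ of a continuous stationary Gaussian field with spectral density at least $c(1+|u|)^{-s}$, for some $c,s>0$. In that case $H$ contains the restrictions of all $C^\infty$ functions. This covers every Matérn prior, in every dimension.

We remark that the correction has little effect at typical functions. Since $m_0\ll m$, the theorem of Blackwell and Dubins [1] applies. Along any fixed dense sequence, the conditional laws under $m$ and $m_0$ approach each other in total variation for $m_0$-almost every $x$.

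On the other hand, the density $dm/dm_0$ cannot be bounded unless $m_0$ was already everywhere consistent. To see this, suppose that $cm_0\le m\le Cm_0$, and let $\varphi\ge0$ be continuous with at most linear growth. The quantities $p_F(z)\int\varphi\,dm_{F,z}$ for the two priors then satisfy the same inequalities for almost all $z$, and hence for all $z$. Taking $\varphi=1$ and $\varphi(g)=|g-x|$ shows that $e_F(x)$ for $m_0$ is at most $C/c$ times $e_F(x)$ for $m$.

We turn to rates. Let $\bar\omega(x,\cdot)$ be the least concave majorant of $\omega(x,\cdot)$ on $[0,\infty)$. Its use in approximation by Lipschitz functions is classical and goes back to Korneichuk; see [3].

Theorem 4.2. *Let $\lambda:(0,1]\to[3,\infty)$ be nonincreasing, with $\lambda(h)\to\infty$ as $h\to0$. There is a smooth, everywhere consistent prior, with support $X$ and finite moments of all orders, such that*
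$$|P_Fx-x|\le e_F(x)\le\bar\omega(x,2h)+(\lambda(h)+|x|)\,h\tag{4.1}$$
*for every $x\in X$ and every design $F$, where $h=h(F)$.*

Proof. Decreasing $\lambda$ if necessary, we may assume that $h\lambda(h)\to0$. Everywhere consistency will then follow from (4.1).

For $N\ge1$ choose $\delta_N\in(0,1]$ with $\lambda(\delta_N)\ge N+1$. Let $\mu_N$ be the uniform probability on a finite $1/N$-net in the set of $N$-Lipschitz functions of norm at most $N$. Form $\mu_N^*$ by Theorem 3.1, with $L=N$, $\delta=\delta_N$ and option (3). Put
$$m'=\sum_{N\ge1}2^{-N}\mu_N^*/\mu_N^*(X).$$
Lipschitz functions are dense, so $m'$ has support $X$. All its moments are finite, because $\mu_N^*$ is carried by $\{|y|\le5N\}$.

Let the $\varphi_k$ be positive multiples of the terms of a dense sequence of Lipschitz functions, so small that every element of $\Xi$ is 1-Lipschitz and has norm at most 1. Let $\nu$ be the resulting noise, and put $m=m'*\nu$. This prior is smooth by Theorem 2.1, and it too has support $X$ and finite moments.

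Fix $x$ and $F$, and let $K=x-\Xi$. By Theorem 2.1 and (2.1), it suffices to bound each $r_N=r(\mu_N^*;K,F)$ by the right side of (4.1). Write $W=\bar\omega(x,2h)$. A supporting line to $\bar\omega(x,\cdot)$ at $2h$ gives $\beta,\ell_0\ge0$ such that
$$\omega(x,r)\le\beta+\ell_0r\quad\text{for all }r\ge0,\qquad\beta+2\ell_0h=W.$$
With $\ell=\ell_0+1$ we have $\omega(K,r)\le\beta+\ell r$ and $\sup_K|x'|\le|x|+1$. Since $\mu_N^*$ is carried by the $N$-Lipschitz functions, (2.2) gives
$$r_N\le\beta+\ell h+Nh\le W+(N+1)h.$$
This settles three cases.

(a) If $N<\ell$, then $r_N\le\beta+2\ell h=W+2h$.

(b) If $N<|x|+1$, then $r_N\le W+(|x|+2)h$.

(c) If $h<\delta_N$, then $N+1\le\lambda(h)$, so $r_N\le W+\lambda(h)h$.

In the remaining case $N\ge\ell$, $N\ge|x|+1$ and $\delta_N\le h$. Lemma 3.1 and Theorem 3.1 (2) then give
$$r_N\le\beta+2\ell h+\delta_N\le W+3h.$$
Since $\lambda\ge3$, the proof is complete.

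The bound is close to the best possible for any method. Let $w$ be continuous, concave and increasing, with $w(0)=0$. Consider the class of $x$ with $\omega(x,\cdot)\le w$ and $|x|\le w(1)$. It contains the two functions $\pm w(d(\cdot,F))$, which vanish on $F$ and have norm $w(h)$. Every method based on $x_F$ therefore has worst-case error at least $w(h)$ on this class.

By (4.1), the worst-case error of $P_F$ is at most $(2+o(1))w(h)$ whenever $h\lambda(h)/w(h)\to0$, uniformly over designs of mesh $h$. With $\lambda(h)=3+\log(1/h)$, one prior attains the factor $2^\alpha+o(1)$ for all $w(r)=Cr^\alpha$ with $0<\alpha<1$. We do not know whether $\lambda$ can be replaced by a constant, and we claim no rate for the priors of Theorem 4.1.

Finally, we consider optimization. Let $S(x)=\max_tx(t)$, and let $\theta:X\to T$ be a Borel map with $x(\theta x)=S(x)$. Rich constructs such a map and proves ([12], Theorem 4.4) that choosing the point $\theta(P_Fx)$ maximizes the expected payoff among policies based on $x_F$.

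Theorem 4.3. *For any of the priors of Theorems 4.1 and 4.2,*
$$0\le S(x)-x(\theta(P_Fx))\le2e_F(x)$$
*for every $x\in X$ and every design $F$. Hence the payoff of the optimal policy converges to $S(x)$ for every continuous $x$, along every dense sequence of observation points. For the prior of Theorem 4.2, the loss is at most twice the right side of (4.1).*

Proof. Let $t=\theta(P_Fx)$ and $t'=\theta x$. Since $P_Fx(t')\le P_Fx(t)$,
$$x(t')-x(t)\le[x(t')-P_Fx(t')]+[P_Fx(t)-x(t)]\le2|P_Fx-x|\le2e_F(x).$$
The mesh of the first $n$ points of a dense sequence tends to zero, so the remaining assertions follow from Theorems 4.1 and 4.2.
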